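# Solving overparametrized systems of random equations: Beyond the two-phase algorithm in time $e^{\kappa d}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ equations $F_i(x)=0$ for a unit vector $x\in\mathbb R^d$. The $F_i$ are i.i.d. smooth, rotationally invariant Gaussian processes with a nonzero constant term, and $n/d\to\alpha\in(0,1)$. The two-phase algorithm of Montanari and Subag lowers the energy $\|F(x)\|^2/2n$ to an explicit value $u_{\rm alg}$ in polynomial time. For polynomial equations, no Lipschitz algorithm does better.

We prove that, unless $u_{\rm alg}$ is the true minimum, it can be passed in exponential time with an arbitrarily small exponent. For every $\kappa\in(0,1]$, a three-phase algorithm using $e^{\kappa d}$ operations and evaluations reaches energy $u_{\rm alg}-c\kappa^7$ with high probability. Here $c>0$ depends on $\alpha$ and on the covariance. Likewise, if the two-phase threshold $\alpha_{\rm alg}<1$ lies below the threshold for existence of approximate solutions, the new algorithm finds approximate solutions for $\alpha<\alpha_{\rm alg}+c\kappa^7$.

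We also determine when $u_{\rm alg}$ is the true minimum, by an explicit concavity condition. It always is for equations of degree at most two. If $u_{\rm alg}>0$, it never is for equations without linear and quadratic terms.

## 1 Introduction

Fitting a model with $d$ parameters to $n$ random data points amounts to solving $n$ random equations. Montanari and Subag [MS23] studied a Gaussian version of this task:
$$\text{find }x\in\mathbb S^{d-1}\text{ with }F(x)=0,\qquad \mathbb E[F_i(x)F_j(x')]=\delta_{ij}\,\xi(\langle x,x'\rangle),$$
where $F=(F_1,\dots,F_n)$ is a centered Gaussian process.

**Throughout**, $\xi(t)=\sum_k\xi_kt^k$ is non-constant, has $\xi_k\ge0$ and $\xi_0>0$, and converges beyond $t=1$. We take $n/d\to\alpha\in(0,1)$. Set
$$H(x)=\tfrac12\|F(x)\|^2,\qquad u_{\rm opt}=\lim\frac1n\,\mathbb E\min_{\mathbb S^{d-1}}H,\qquad \alpha_{\rm sat}=\sup\{\alpha<1:u_{\rm opt}=0\}.$$
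The limit exists by Section 4. An *$\varepsilon$-approximate solution* is a unit vector with $H(x)\le n\varepsilon$.

The main theorem of [MS23] gives a polynomial-time algorithm that reaches energy $H/n\le u_{\rm alg}+\varepsilon$. It therefore finds approximate solutions up to a threshold $\alpha_{\rm alg}$. The revised paper [MS23r] implements it as a first-order method. The recent work [MS26] proves that, for polynomial $\xi$, no Lipschitz algorithm goes below $u_{\rm alg}$. Exhaustive search over a net does reach $u_{\rm opt}+\varepsilon$, but it takes time $(C/\varepsilon)^d$. This leaves two questions.

**Q1** For which $\xi$ and $\alpha$ is $u_{\rm alg}=u_{\rm opt}$?

**Q2** In the other cases, is there a positive exponent $\kappa_0$ such that passing $u_{\rm alg}$ requires time $e^{\kappa_0d}$?

We answer both for every covariance as above.

**Optimality of the two-phase algorithm.** Apart from degenerate cases, $u_{\rm alg}=u_{\rm opt}$ exactly when a function $\Gamma_*$, computed along the trajectory of Hessian descent, is concave (Theorem 1).

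**Three-phase algorithm.** The answer to Q2 is negative. If $u_{\rm opt}<u_{\rm alg}$, energy $u_{\rm alg}-c\kappa^7$ is reachable in time $e^{\kappa d}$ for every $\kappa\in(0,1]$ (Theorem 2). If $\alpha_{\rm alg}<\alpha_{\rm sat}$, the threshold rises by $c\kappa^7$ (Theorem 3). We claim no improvement in polynomial time.

Hessian descent comes from [Sub21], where it is shown to optimize a spherical spin glass when $(\xi'')^{-1/2}$ is concave. Theorem 1 gives the corresponding condition for systems of equations. The hardness result of [MS26] builds on [HS21]. Running times beyond polynomial were studied for the continuous random energy model, whose state space is a tree, in [ABM20, LM24]. The use of spherical models on small bands as building blocks is due to [Sub24, HS23]. Our search step borrows the idea of enumerating a low-dimensional eigenspace from [Vav92, ABS10].

Sections 2 and 3 state the results, and Section 4 states two auxiliary bounds. Proofs are in the appendices.

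### Definitions and notations

We realize the process as
$$F_i(x)=\sum_k\sqrt{\xi_k}\sum_{j_1,\dots,j_k}G_{i,j_1\dots j_k}\,x_{j_1}\cdots x_{j_k},$$
with i.i.d. standard normal coefficients. The variable $\min_{\mathbb S^{d-1}}\|F\|$ is a $\sqrt{\xi(1)}$-Lipschitz function of the coefficients, so $\min H/n$ concentrates around its mean.

"With high probability" (w.h.p.) means with probability tending to one. The uniform probability measure on the sphere is $\sigma$. We count real arithmetic operations and treat matrix diagonalization as a polynomial-time primitive. We write $\chi\ge1$ for the cost of evaluating $F$ and its first two derivatives at a point. Constants $c,C>0$ do not depend on $d$ and may change from line to line.

## 2 Optimality of the two-phase algorithm

We first recall the value obtained in [MS23]. Let
$$Q(m;\alpha,a,b)=-\frac1m+\frac{\alpha b}{1+bm}-a^2m,\qquad z_*(\alpha,a,b)=-\sup_{m>0}Q(m;\alpha,a,b).$$
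Put $q_{\rm RS}=0$ if $\xi'(0)=0$. Otherwise let $q_{\rm RS}$ minimize $\xi(q)\xi'(q)/q$ over $(0,1]$. On $[q_{\rm RS},1]$ let $u$ solve
$$u'=-\frac1{2\alpha}z_*\big(\alpha,\sqrt{2\alpha u\xi''},\xi'\big),\qquad u(q_{\rm RS})=\frac12\Big(\sqrt{\xi(q_{\rm RS})}-\sqrt{q_{\rm RS}\xi'(q_{\rm RS})/\alpha}\Big)_+^2,\tag{1}$$
with $u$ staying at zero once it gets there. Then $u_{\rm alg}=u(1)$ and $\alpha_{\rm alg}=\sup\{\alpha<1:u_{\rm alg}=0\}$.

Suppose that $q_{\rm RS}<1$ and $u>0$ on $[q_{\rm RS},1)$. Let $m(t)$ be the maximizer of $Q$ in (1) at time $t$, and define
$$\Gamma_*(t)=m(t)\exp\Big(-\int_{q_{\rm RS}}^t\xi''(s)\,m(s)\,ds\Big),\qquad q_{\rm RS}<t<1.\tag{2}$$

**Theorem 1.** *Assume $u_{\rm alg}>0$. Then $u_{\rm opt}=u_{\rm alg}$ if and only if $q_{\rm RS}=1$ or $\Gamma_*$ is concave.*

**Corollary 2.1.**

1. *If $\xi$ has degree at most two, then $u_{\rm opt}=u_{\rm alg}$ for every $\alpha\in(0,1)$.*
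2. *If $\xi'(0)=\xi''(0)=0$, then $u_{\rm opt}<u_{\rm alg}$ whenever $u_{\rm alg}>0$, and $\alpha_{\rm alg}<\alpha_{\rm sat}$ whenever $\alpha_{\rm alg}<1$.*
3. *If $\xi(t)=\xi_0+t+t^2+t^{10}$ and $\alpha$ is fixed, then $u_{\rm opt}<u_{\rm alg}$ for all large $\xi_0$.*

Part 2 covers the running example $\xi_0+t^p$ of [MS23] for every $p\ge3$. For that example, $\alpha_{\rm alg}<1$ when $\xi_0>4(p-1)/p$, by [MS23, Eq. (46)]. Part 3 shows that a gap can coexist with linear and quadratic terms. The proofs are in Appendix D.

## 3 Three-phase algorithm

We interrupt Hessian descent once, at squared radius $q$, and take a globally optimal step of squared length $\delta$. For small $\delta$, this step is a convex problem in all but $O(\delta^{3/4}d)$ directions. Those directions are searched exhaustively. The constant $C_0$ below is the smoothness constant in (F1) of Appendix A.

> **Algorithm 1: Three-phase algorithm**
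>
> **Data:** $F$; radii $q_{\rm RS}<q<q+\delta<1$; accuracy $\varepsilon$. Set $\eta=2C_0\sqrt\delta$.
>
> **Phase I.** Run the algorithm of [MS23] on the sphere of radius $\sqrt q$, with accuracy $\varepsilon$, to get $x_0$. If $H(x_0)/n<u(q)/4$, set $x_1=x_0$ and skip Phase II.
>
> **Phase II.** Set $\rho=\|F(x_0)\|/\sqrt d$ and $z=z_*(\alpha,\rho\sqrt{\xi''(q)},\xi'(q))$. On $B=\{y\perp x_0:\|y\|^2\le\delta\}$ define
> $$f(y)=H(x_0+y)/d,\qquad g(y)=f(y)+\tfrac12(z-\eta)\|y\|^2 .$$
> 1. Let $S\subset x_0^\perp$ be the span of the eigenvectors of $\nabla^2f(0)$ with eigenvalue at most $-z+2\eta$. Let $v$ be a lowest eigenvector.
> 2. For each point $a\in B$ of a cubic lattice in $S$ with mesh $\delta^6/\sqrt{\dim S}$, minimize $g$ over $B\cap(a+S^\perp)$ to accuracy $\delta^6$ by projected gradient descent.
> 3. Take the best point found and the chord of $B$ through it in direction $v$. Let $y$ be the endpoint with smaller $g$, and set $x_1=x_0+y$.
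>
> **Phase III.** Run Hessian descent, with accuracy $\varepsilon$, from $x_1$ to the unit sphere. Return the result $x^{\rm out}$.

**Theorem 2.** *Assume $u_{\rm opt}<u_{\rm alg}$. There is $c=c(\alpha,\xi)>0$ with the following property. For every $\kappa\in(0,1]$, the parameters can be chosen so that w.h.p. Algorithm 1 has complexity at most $\chi e^{\kappa d}$ and*
$$\frac1{2n}\|F(x^{\rm out})\|^2\le u_{\rm alg}-c\kappa^7 .$$

**Theorem 3.** *Assume $\alpha_{\rm alg}<\alpha_{\rm sat}$. There is $c=c(\xi)>0$ with the following property. For every $\kappa\in(0,1]$, $\alpha<\alpha_{\rm alg}+c\kappa^7$ and $\varepsilon>0$, an $\varepsilon$-approximate solution can be found w.h.p. with complexity at most $\chi e^{\kappa d}$.*

*Proof technique.* Phase I reveals so little about $F$ that Phase II faces an explicit Gaussian system. The minimum of that system is bounded above by the supremum of a functional over concave functions. Without the concavity constraint, the supremum would be the value of Hessian descent, attained at a multiple of $\Gamma_*$. Where $\Gamma_*''>0$, the constraint lowers it by $c\delta^5$. The search costs $\exp(C\delta^{3/4}\log(1/\delta)d)$, so we take $\delta=\kappa^{7/5}$. Details are in Appendices C and D.

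## 4 Bounds on the minimum energy

Let $\mathcal C$ be the set of continuous, positive, concave, non-increasing functions on $[0,1]$. Let $\nu$ be a power series with non-negative coefficients that converges beyond $1$. For bounded $\Gamma\ge0$ set
$$\Lambda(t)=1+\nu'(t)\Gamma(t)+\int_t^1\nu''\Gamma,\qquad \mathcal A(\nu,\Gamma)=\frac{\nu(0)}{\Lambda(0)}+\int_0^1\frac{\nu'}{\Lambda}.$$

**Proposition 4.1.** *Consider independent equations, $n_j$ of which have covariance $\nu_j$, where $n_j/d\to\alpha_j>0$ for $j=1,2$. Then*
$$\limsup\frac2d\,\mathbb E\min H\le\sup_{\Gamma\in\mathcal C}\Big\{\sum_j\alpha_j\mathcal A(\nu_j,\Gamma)-\int_0^1\frac1\Gamma\Big\}.$$
*The same holds with a single family of equations.*

**Proposition 4.2.** *In the model of Section 1, every $\Gamma\in\mathcal C$ satisfies*
$$\liminf\frac2d\,\mathbb E\min H\ge\alpha\mathcal A(\xi,\Gamma)-\int_0^1\frac1\Gamma .$$

These bounds serve as tools, and we make no priority claim for them. Formulas of this type were derived by the replica method in [Fyo19, Urb23]. The first proof follows the cavity scheme of [ASS03, Pan13], and the second follows Mourrat's contact-point argument [Mou21]. Related non-convex spherical models were recently solved in [CM26, OAI26]. Appendix B gives full proofs.

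## 5 Discussion

Under our standing assumptions, the two-phase value is either the true minimum or can be passed in time $e^{\kappa d}$ for every $\kappa>0$. We do not expect the exponent $7$ to be sharp. We have not treated exact solutions or the case $\alpha\ge1$. Our results do not decide whether $u_{\rm alg}$ can be passed in time $e^{o(d)}$.

## A Basic estimates

### A.1 Results quoted from [MS23]

**(F1)** W.h.p. $H$, $\nabla H$ and $\nabla^2H$ are $C_0d$-Lipschitz on the unit ball. The Lipschitz constant of $H$ has expectation $O(d)$. (Appendix A there.)

**(F2)** Let $W$ be a $d\times d$ GOE matrix with off-diagonal variance one, and let $Z$ be an independent $n\times d$ standard Gaussian matrix. The spectral law of $aW/\sqrt d+bZ^{\mathsf T}Z/d$ converges to a law with lower edge $-z_*(\alpha,a,b)$. Its Stieltjes transform $\mathsf s$ satisfies $Q(\mathsf s(\lambda);\alpha,a,b)=\lambda$. (Lemma F.1.)

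**(F3)** A *query* chooses $(x,v,h)$ and returns $F(x)$, $DF(x)v$, $DF(x)^{\mathsf T}h$ and $\sum_ih_i\nabla^2F_i(x)v$. Let $q\in(q_{\rm RS},1]$ and $\varepsilon>0$. A randomized algorithm making a number of adaptive queries independent of $d$ returns $x_0$ with $\|x_0\|^2=q$ and, w.h.p., $H(x_0)/n\le u(q)+\varepsilon$. (Theorems 4 and 6, or [MS23r, Theorem 1], applied to $F(\sqrt q\,\cdot)$.) The inequality $u_{\rm opt}\le u_{\rm alg}$ also holds when $q_{\rm RS}=1$.

**(F4)** Fix $\varepsilon>0$. W.h.p., every $x$ in the unit ball, with $t=\|x\|^2$, satisfies
$$d^{-1}\lambda_{\min}\big(\nabla^2H(x)|_{x^\perp}\big)\le-z_*\big(\alpha,\|F(x)\|\sqrt{\xi''(t)/d},\,\xi'(t)\big)+\varepsilon .$$
Consequently, w.h.p. and simultaneously for all starting points $x$ of a given squared norm $t>0$, Hessian descent with a small constant step reaches the sphere at energy at most $\tilde u(1)+\varepsilon$. Here $\tilde u$ solves the differential equation in (1) with $\tilde u(t)=H(x)/n$. (Lemma F.3 and Section G.2.)

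### A.2 The differential equation

Assume $q_{\rm RS}<1$, so that $\xi',\xi''>0$ on $(0,1]$. Substituting $u=r_+^2/2\alpha$ and $\ell=rm$ turns (1) into
$$r'=\mathcal D(r,t):=\frac12\max_{\ell>0}\Big\{-\frac1\ell+\frac{\alpha\xi'}{r_++\xi'\ell}-\xi''\ell\Big\},\tag{3}$$
with $r(q_{\rm RS})=\sqrt{\alpha\xi(q_{\rm RS})}-\sqrt{q_{\rm RS}\xi'(q_{\rm RS})}$. We allow $r$ to become negative.

The expression in braces is strictly concave in $\ell$. Its maximizer satisfies
$$\ell^{-2}=\xi''+\frac{\alpha\xi'^2}{(r_++\xi'\ell)^2},\qquad\text{hence}\qquad\frac{1-\alpha}{\xi''}\le\ell^2\le\frac1{\xi''}.\tag{4}$$
The drift therefore has the following properties.

- It obeys $-\sqrt{\xi''}\le\mathcal D\le-\sqrt{(1-\alpha)\xi''}$.
- It is non-increasing in $r$, and Lipschitz in $r$ for $t$ bounded away from $0$.
- It obeys $0\le\partial_\alpha\mathcal D\le1/2\ell$.

Thus $r(t)$ is strictly decreasing in $t$. It is non-decreasing and locally Lipschitz in $\alpha$. In particular $\alpha_{\rm alg}>0$. If $\alpha=\alpha_{\rm alg}<1$, then $r(1)=0$ and $r>0$ on $[q_{\rm RS},1)$.

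Suppose now that $r(1)\ge0$. On $(q_{\rm RS},1]$ define
$$p(t)=\exp\Big(-\int_t^1\frac{\alpha\xi'}{(r+\xi'\ell)^2}\Big),\qquad\mu=\frac r{\sqrt p},\qquad\Gamma_*=\frac\ell{\sqrt p},\qquad\Lambda_*=\mu+\xi'\Gamma_* .$$
Equations (3) and (4) give $r'+\xi''\ell=rp'/2p$. It follows that
$$\mu'=-\xi''\Gamma_*,\qquad p'=\frac{\alpha\xi'}{\Lambda_*^2},\qquad\frac1{\Gamma_*^2}=p\xi''+\frac{\alpha\xi'^2}{\Lambda_*^2},\qquad(\sqrt p\,r)'=\frac{\alpha\xi'}{\Lambda_*}-\frac1{\Gamma_*}.\tag{5}$$
Since $\Gamma_*=m\mu$, this function is a constant multiple of (2). We use this normalization from now on.

Put $\gamma=-\Gamma_*'$, so that $\Lambda_*'=-\xi'\gamma$. Differentiating the third identity in (5) gives
$$2\gamma\Big(\frac1{\Gamma_*^3}-\frac{\alpha\xi'^3}{\Lambda_*^3}\Big)=p\xi'''+\frac{3\alpha\xi'\xi''}{\Lambda_*^2}.\tag{6}$$
As $\xi'\Gamma_*\le\Lambda_*$, we conclude that $\gamma>0$.

## B Bounds on the minimum energy: Proof of Propositions 4.1 and 4.2

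### B.1 The cost of one equation

Fix $\beta\ge2$. For a probability measure $\zeta$ on $[0,1]$ let
$$\Gamma_\zeta(t)=\beta\int_t^1\zeta([0,s])\,ds=\beta(1-t)-\beta\int(s-t)_+\,\zeta(ds).\tag{7}$$
The associated function is $\Lambda(t)=1+\beta\int_t^1\nu'(s)\zeta([0,s])\,ds$. Since $\Lambda\ge1$, for any constant $e\ge0$ we have
$$\Gamma_1\le\Gamma_2+e\quad\Longrightarrow\quad\mathcal A(\nu,\Gamma_1)\ge\mathcal A(\nu,\Gamma_2)-\nu(1)\nu'(1)\,e.\tag{8}$$

Given a random probability measure on a sphere, write $\langle\cdot\rangle$ for the average over independent samples $x^1,x^2,\dots$, and let $R_{ij}=x^i\cdot x^j$. The *Ghirlanda–Guerra identities* state that
$$N\,\mathbb E[fR_{1,N+1}^k]=\mathbb E[f]\,\mathbb E[R_{12}^k]+\sum_{i=2}^N\mathbb E[fR_{1i}^k]$$
for all $N,k$ and all bounded functions $f$ of $(R_{ij})_{i,j\le N}$. We use two sets of standard facts from [Pan13].

**(P1)** Suppose a limit in law of overlap arrays satisfies these identities. Then the law $\zeta$ of $R_{12}$ is supported on $[0,1]$. It determines the law of the array, and the dependence is weakly continuous. For finitely supported $\zeta$, the array is generated by a Ruelle cascade.

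**(P2)** Let $(w_a)_{a\in\mathbb N^K}$ be the cascade with parameters $0=\theta_0<\theta_1<\dots<\theta_{K+1}=1$. Attach i.i.d. Gaussian vectors to the vertices of the tree. Let $X_a=X(z_{a|0},\dots,z_{a|K})$ with $\mathbb Ee^X<\infty$, where $a|j$ is the ancestor of $a$ at depth $j$. Define
$$X^{(K)}=X,\qquad X^{(j-1)}=\theta_j^{-1}\log\mathbb E_{z_j}e^{\theta_jX^{(j)}}.$$
Then $\log\sum_aw_ae^{X_a}-X^{(0)}$ is a difference of two integrable variables whose common law depends only on $\theta$. Two leaves drawn from the weights proportional to $w_ae^{X_a}$ share an ancestor at depth $j$ with averaged probability $1-\theta_j$.

**Lemma B.1.** *Suppose the overlap arrays converge as in (P1). Let $X_1,\dots,X_N$ be independent centered Gaussian fields with covariances $\nu_i$, independent of the measure. Then*
$$\mathbb E\log\big\langle e^{-\frac\beta2\sum_iX_i(x)^2}\big\rangle\longrightarrow-\frac\beta2\sum_i\mathcal A(\nu_i,\Gamma_\zeta).$$

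*Proof.* The average lies in $(0,1]$, and its moments are expectations of continuous functions of the overlaps. By Jensen's inequality its logarithm is bounded in $L^2$. Hence the left side converges, and the limit depends continuously on the law of the array.

By (P1) it suffices to treat cascades for which $\zeta$ has atoms $0=t_0<\dots<t_K=1$. The recursion in (P2) is additive over independent fields. For one field, Gaussian integration gives inductively
$$X^{(j)}=-\frac{\beta z^2}{2\Lambda(t_j)}-\frac\beta2\int_{t_j}^1\frac{\nu'}\Lambda,$$
where $z$ is the field accumulated up to depth $j$. At the root, $z\sim\mathsf N(0,\nu(0))$. ∎

### B.2 The perturbation

Below, the number of equations is Poisson with mean $O(d)$. We add to $-\beta H$ the term $s\sum_{k\ge1}2^{-k}\lambda_kg_k(x)$. Here $s=d^{3/8}$, $\lambda_k\in[0,3]$, and the $g_k$ are independent Gaussian fields with covariance $R^k$. In Section B.4 we also add a cascade field.

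Let $\mathcal Z$ be the partition function and $\varphi=\mathbb E\log\mathcal Z$. Gaussian integration by parts gives
$$\partial_{\lambda_k}\varphi=s^24^{-k}\lambda_k\big(1-\mathbb E\langle R_{12}^k\rangle\big).\tag{9}$$
So the perturbation changes $\varphi$ by $o(d)$. Changing $s$ from $d^{3/8}$ to $(d-1)^{3/8}$ changes $\varphi$ by $o(1)$.

Adding an equation $X$ lowers $\log\mathcal Z$ by an amount in $[0,\beta\langle X^2\rangle/2]$, which is bounded in $L^2$. Hence Poisson and deterministic numbers of equations give the same $\varphi$ up to $o(d)$. Moreover, uniformly over the parameters used below,
$$\mathbb E|\log\mathcal Z-\varphi|\le C\sqrt d.\tag{10}$$
This follows from the Poisson and Gaussian Poincaré inequalities. When a cascade is present, first use (P2) to replace $\log\mathcal Z$ by its expectation over the weights and the non-root vectors, at cost $O(1)$.

Let $\tau=d^{-1/8}$ and
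$$\Omega_k=\partial_{\lambda_k}^2\varphi+\tau^{-2}\big[\varphi(\lambda+\tau e_k)+\varphi(\lambda-\tau e_k)-2\varphi(\lambda)\big]\ge0.$$

**Lemma B.2.** *Along any sequence of parameters with $\lambda\in[1,2]^{\mathbb N}$ and $\sum_k\Omega_k\le s^2\log d$, all limits of the overlap array satisfy the Ghirlanda–Guerra identities.*

*Proof.* Let $X=s2^{-k}g_k$. Then $\mathbb E\langle(X-\langle X\rangle)^2\rangle=\partial^2_{\lambda_k}\varphi\le\Omega_k$. By convexity, $\langle X\rangle=\partial_{\lambda_k}\log\mathcal Z$ lies between the two difference quotients with step $\tau$. With (10), this gives
$$\mathbb E\big|\langle X\rangle-\mathbb E\langle X\rangle\big|\le\tau\Omega_k+C\sqrt d/\tau .$$
Thus $\mathbb E\langle fX(x^1)\rangle-\mathbb E\langle f\rangle\,\mathbb E\langle X\rangle=o(s^2)$ for bounded $f$. By integration by parts, the left side is $s^24^{-k}\lambda_k$ times the defect in the identity. ∎

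### B.3 Proof of Proposition 4.1

Write $\varphi(d,t)$ for the free energy in dimension $d$ with Poisson$(\alpha_jt)$ equations of type $j$. Let $\langle\cdot\rangle$ refer to the system $(d,d-1)$, and let $w(x)$ be its Boltzmann weight. Adding the missing equations gives
$$\varphi(d,d)-\varphi(d,d-1)=\mathbb E\log\big\langle e^{-\frac\beta2\sum_iX_i^2}\big\rangle,\tag{11}$$
with Poisson$(\alpha_j)$ fields of type $j$.

The system $(d-1,d-1)$ is obtained by restricting $w$ to $\mathsf g^\perp$, for an independent standard Gaussian vector $\mathsf g$. Let $\bar w(\mathsf g)$ be the average of $w$ over $\mathbb S^{d-1}\cap\mathsf g^\perp$. Let $\phi_e$ be the $\mathsf N(0,e)$ density, and let $c_d\sim\sqrt{d/2\pi}$ be the density of $x_1$ at $0$ under $\sigma$. Then
$$\frac{c_d\,\bar w(\mathsf g)}{\|\mathsf g\|}=\lim_{e\to0}\int w(x)\,\phi_e(\mathsf g\cdot x)\,\sigma(dx).$$
Write $\mathsf g=\sqrt{1-e_0}\,\mathsf g'+\sqrt{e_0}\,\mathsf g''$ with $e_0=1/(1+\beta^2)$ and $\mathsf g',\mathsf g''$ independent. By Fatou's lemma, the expectation of the display over $\mathsf g''$ is at most $\int w(x)\,\phi_{e_0}(\sqrt{1-e_0}\,\mathsf g'\cdot x)\,\sigma(dx)$. Jensen's inequality now yields
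$$\varphi(d-1,d-1)-\varphi(d,d-1)\le\mathbb E\log\big\langle e^{-\beta^2(\mathsf g'\cdot x)^2/2}\big\rangle+\tfrac12\log(1+\beta^2)+o(1).\tag{12}$$
The first term on the right is the cost of an equation with covariance $\nu(t)=\beta t$. For this covariance, $\mathcal A(\nu,\Gamma)=\int_0^1(\Gamma+1/\beta)^{-1}$.

Take the $\lambda_k$ i.i.d. uniform on $[1,2]$. By (9), $\mathbb E_\lambda\Omega_k\le C4^{-k}s^2$. So the hypothesis of Lemma B.2 holds outside a set of $\lambda$ of vanishing probability. The right sides of (11) and (12) are bounded. Subtract them and apply Lemma B.1 along subsequences to get
$$\liminf\,\mathbb E_\lambda[\varphi(d,d)-\varphi(d-1,d-1)]\ge-\frac\beta2\sup_\zeta\Big\{\sum_j\alpha_j\mathcal A(\nu_j,\Gamma_\zeta)-\int_0^1\frac1{\Gamma_\zeta+1/\beta}\Big\}-\frac12\log(1+\beta^2).$$
Summing over $d$ gives the same lower bound for $\liminf\mathbb E_\lambda\varphi(d,d)/d$.

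Now $\Gamma_\zeta+1/\beta\in\mathcal C$. By (8), using this function in $\mathcal A$ costs $O(1/\beta)$. Since $\varphi(d,d)\le-\beta\,\mathbb E\min H+o(d)$, the claim follows on dividing by $\beta$ and letting $\beta\to\infty$. ∎

### B.4 Proof of Proposition 4.2

Fix $\zeta=\sum_{j=0}^K(\theta_{j+1}-\theta_j)\delta_{q_j}$ with $0\le q_0<\dots<q_K<1$. Set
$$T_j=\sum_{i\ge j}(\theta_{i+1}-\theta_i)q_i,\qquad L_j=\Gamma_\zeta(q_j)/\beta,\qquad\psi(\zeta)=-\tfrac\beta2\mathcal A(\xi,\Gamma_\zeta),$$
$$2\mathcal S=\beta\int_0^{q_K}\frac1{\Gamma_\zeta}+\log(1-q_K)=\frac{q_0}{L_0}+\sum_{j=1}^K\frac1{\theta_j}\log\frac{L_{j-1}}{L_j}+\log L_K .$$
We first prove that
$$\limsup\frac1d\,\mathbb E\log\int e^{-\beta H}d\sigma\le\mathcal S+\alpha\psi(\zeta).\tag{13}$$

Consider configurations $(x,a)$ with reference weights $\sigma(dx)\,w_a$. Use Poisson$(td)$ equations and the perturbation of Section B.2. Add to the exponent the term
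$$\sqrt d\,h_a\cdot x-\frac d2\sum_jy_j,\qquad h_a=\sum_{j=0}^K\sqrt{y_j}\,z_{a|j},$$
where the $z$'s are standard Gaussian vectors in $\mathbb R^d$. Call the free energy $\varphi(t,y,\lambda)$. With $X$ a new equation, and $E_j$ the event that two sampled leaves share an ancestor at depth $j$,
$$\partial_t\varphi=d\,\mathbb E\log\langle e^{-\beta X^2/2}\rangle\le0,\qquad\partial_{y_j}\varphi=-\tfrac d2\,\mathbb E\langle R_{12}\mathbf 1_{E_j}\rangle.\tag{14}$$

*Step 1: the system without equations.* We claim that, uniformly for bounded $y$,
$$\varphi(0,y,\lambda)/d+\tfrac12\sum_jy_jT_j\le\mathcal S+o(1).\tag{15}$$
By (9) we may drop the perturbation. Put
$$Y_j=y_0+\dots+y_j,\qquad D_0=1/L_0,\qquad D_j=D_{j-1}+\theta_jy_j,\qquad b=D_K\ge1 .$$
Spherical averages of $e^{h\cdot x}$ increase with the radius. A vector with law $\mathsf N(0,I/b)$ has squared norm at least $d$ with probability $e^{-d(b-1-\log b)/2+o(d)}$. Therefore
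$$\log\int e^{\sqrt d\,h\cdot x}\sigma(dx)\le\frac{\|h\|^2}{2b}+\frac d2(b-1-\log b)+o(d).$$
The recursion in (P2) is monotone, so Gaussian integration gives
$$\frac2d\varphi(0,y,\lambda)\le b-1-\log b-Y_K+\frac{y_0}{D_0}+\sum_{j=1}^K\frac1{\theta_j}\log\frac{D_j}{D_{j-1}}+o(1).\tag{16}$$

Let $Z_j=D_jL_j$, so $Z_0=1$, and let $\Delta$ denote the backward difference in $j$. Using $\Delta L_j=-\theta_j\Delta q_j$, we have
$$\frac{\Delta Z_j}{\theta_j}=\theta_j\Delta(Yq)_j-\Delta(Dq-YL)_j,\qquad\sum_jy_jT_j=Y_Kq_K-\sum_{j=1}^K\theta_j\Delta(Yq)_j .$$
Add $\sum_jy_jT_j-2\mathcal S$ to the right side of (16). By these identities and $L_K=1-q_K$, the result is
$$-\sum_{j=1}^K\Big(\frac1{\theta_j}-\frac1{\theta_{j+1}}\Big)(Z_j-1-\log Z_j)+o(1)\le o(1).$$
This proves (15).

*Step 2: the contact point.* Fix $\varepsilon>0$, and then $e>0$ with $\beta^2\xi(1)\xi'(1)e<\varepsilon$. Maximize
$$\Psi=\frac\varphi d+\sum_jy_j\Big(\frac{T_j}2-e\Big)-t\big(\psi(\zeta)+\varepsilon\big)-\frac{4s^2}d\sum_k2^{-k}\big(\lambda_k-\tfrac32\big)^2$$
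over the compact set $[0,\alpha]\times[0,\bar y]^{K+1}\times[1,2]^{\mathbb N}$. The maximum is non-negative, as one sees at $t=0$, $y=0$, $\lambda_k\equiv\frac32$.

By (14) and (15), $\Psi\le\mathcal S+\alpha|\psi(\zeta)|-e\sum_jy_j+o(1)$. So for a large constant $\bar y$, the maximizer has all $y_j<\bar y$. By (9) it has $|\lambda_k-\frac32|\le\frac14$. Maximality in $\lambda_k$ then gives $\Omega_k\le16\cdot2^{-k}s^2$, so Lemma B.2 applies at the maximizer.

Suppose the maximizer has $t>0$ for infinitely many $d$. Let $\zeta'$ be a subsequential limit of the law of $R_{12}$. The inequality $\partial_t\Psi\ge0$ and Lemma B.1 give
$$\psi(\zeta')\ge\psi(\zeta)+\varepsilon.\tag{17}$$
The inequality $\partial_{y_j}\Psi\le0$ gives $\mathbb E\langle R_{12}\mathbf 1_{E_j}\rangle\ge T_j-2e$. For $t'\in[0,q_K)$, let $j$ be the first index with $q_j>t'$. By (P2),
$$\mathbb E\langle(R_{12}-t')_+\rangle\ge\mathbb E\langle(R_{12}-t')\mathbf 1_{E_j}\rangle\ge T_j-2e-t'(1-\theta_j)=\int(q-t')_+\,\zeta(dq)-2e .$$
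The resulting inequality is trivial for $t'\ge q_K$. By (7), $\Gamma_{\zeta'}\le\Gamma_\zeta+2\beta e$. Then (8) contradicts (17).

Hence the maximizer has $t=0$ for all large $d$, and (15) gives $\max\Psi\le\mathcal S+o(1)$. Evaluating $\Psi$ at $t=\alpha$, $y=0$, $\lambda_k\equiv\frac32$ and letting $\varepsilon\to0$ proves (13).

*Step 3: zero temperature.* Restrict the integral to a cap of radius $1/\beta$ around a minimizer. With (F1), this gives
$$\mathbb E\log\int e^{-\beta H}d\sigma\ge-\beta\,\mathbb E\min H-Cd\log\beta,$$
where $C$ does not depend on $\beta$. By uniform approximation we may assume that $\Gamma$ is piecewise linear. For large $\beta$, take $q_K=1-\Gamma(1)/\beta$ and $\zeta([0,t])=-\Gamma'(t+)/\beta$ for $t<q_K$. As $\beta\to\infty$, we have $2\mathcal S/\beta\to\int_0^11/\Gamma$ and $\mathcal A(\xi,\Gamma_\zeta)\to\mathcal A(\xi,\Gamma)$. The claim follows from (13). ∎

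## C Analysis of the three-phase algorithm

**Proposition C.1.** *Let $q_{\rm RS}<1$. Suppose that at $\alpha=\alpha_0\in(0,1)$ we have $r(1)\ge0$ and $\Gamma_*$ is not concave. Then there are $q,c,C,\delta_0$ and a neighborhood of $\alpha_0$ such that the following holds. For $\alpha$ in this neighborhood, $\delta\le\delta_0$ and $\varepsilon\le\delta^6$, w.h.p. Algorithm 1 has complexity at most $\chi\exp(C\delta^{3/4}\log(1/\delta)d)$ and*
$$H(x^{\rm out})/n\le\frac1{2\alpha}\big(r(1)-c\delta^5\big)_+^2+\varepsilon .$$

Choose $q\in(q_{\rm RS},1)$ with $\Gamma_*''(q)>0$, and write $q'=q+\delta$. Wherever $r>0$, the ratio $\Gamma_*''/\Gamma_*$ is a smooth function of $(t,r(t),\alpha)$. So $r\ge c$ and $\Gamma_*''/\Gamma_*\ge c$ on $[q,q']$, uniformly for small $\delta$ and $\alpha$ near $\alpha_0$. All constants below are uniform in the same sense.

### C.1 The system seen from $x_0$

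Append to Phase I two queries at $x_0$, the second with $h=F(x_0)$. Let $V\subset\mathbb R^d$ be the span of all queried $x$ and $v$. Let $U\subset\mathbb R^n$ be the span of all queried $h$. Both spaces have bounded dimension, and $x_0\in V$, $F(x_0)\in U$.

**Lemma C.2.** *There is a $\sigma$-field that determines $V$, $U$, $x_0$, $F(x_0)$ and $P_UDF(x_0)$, and given which the following holds. For $y\perp V$,*
$$F(x_0+y)=F(x_0)+DF(x_0)y+N(y).$$
*The matrix $P_{U^\perp}DF(x_0)|_{V^\perp}$ has i.i.d. $\mathsf N(0,\xi'(q))$ entries. The process $N$ is independent of it and has i.i.d. centered Gaussian coordinates with covariance $\xi(q+t)-\xi(q)-\xi'(q)t$, where $t=y\cdot y'$.*

*Proof.* After each query, express the coefficients $G_{i,j_1\dots j_k}$ in orthonormal bases adapted to the current $U$ and $V$. Call a coefficient *exposed* if all its $j$'s lie in $V$, or if exactly one lies outside $V$ and $i$ lies in $U$. All answers so far are functions of the exposed coefficients.

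The next query is determined by these coefficients and the algorithm's own randomness. Adapting the bases to it requires rotations of $U^\perp$ and $V^\perp$, which preserve both classes of coefficients. After these rotations, the exposed class grows. By induction and rotational invariance, the unexposed coefficients are conditionally i.i.d. standard normal.

Finally, $N$ and $P_{U^\perp}DF(x_0)|_{V^\perp}$ involve disjoint sets of unexposed coefficients. Their covariances are read off from the expansion of $\xi(q+t)$ in powers of $t$. ∎

In Sections C.2–C.4 we condition on this $\sigma$-field and assume that Phase II is not skipped. By (F3), w.h.p.
$$r(q)^2/5\le\rho^2\le r(q)^2+3\varepsilon.\tag{18}$$

### C.2 Phase II finds the best step

**Lemma C.3.** *W.h.p. Phase II has the complexity stated in Proposition C.1, and its output satisfies*
$$f(y)\le\min\{f(y'):y'\perp x_0,\ \|y'\|^2=\delta\}+C\delta^6.$$

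*Proof.* By (F1), $\|\nabla^2f(y)-\nabla^2f(0)\|_{\rm op}\le\eta/2$ on $B$. Hence $\nabla^2g\succeq\eta/2$ on $S^\perp$ throughout $B$. Each problem in step 2 is therefore convex and takes $\mathrm{poly}(1/\delta)$ gradient steps.

Take a minimizer of $g$ on $B$ and round its coordinates in $S$ toward zero to the lattice. The new point lies in $B$, within distance $\delta^6$ of the minimizer. Thus step 2 finds $\min_Bg$ up to $C\delta^6$.

By (F4), the lowest eigenvalue of $\nabla^2f(0)$ is at most $-z+\eta/4$. So $g$ is concave along $v$ throughout $B$, and step 3 does not increase $g$. Since $g-f$ is constant on the boundary sphere, the bound on $f(y)$ follows.

It remains to bound $\dim S$. By Lemma C.2, the restriction of $\nabla^2f(0)$ to $V^\perp$ is, up to bounded rank, the matrix in (F2) with $a=\rho\sqrt{\xi''(q)}$ and $b=\xi'(q)$. Let $\pi$ be its limiting spectral law.

On $(-\infty,-z)$ the transform $\mathsf s$ is positive and continuous, vanishes at $-\infty$, and satisfies $Q(\mathsf s(\lambda))=\lambda$. It therefore stays to the left of the maximizer of $Q$. The maximum is non-degenerate, since $Q''(m)\le-2(1-\alpha)/m^3$. So $Q'(\mathsf s(-z-e))\ge c\sqrt e$ for small $e>0$, and
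$$\frac{\pi([-z,-z+e])}{4e^2}\le\int\frac{\pi(d\lambda)}{(\lambda+z+e)^2}=\mathsf s'(-z-e)\le\frac C{\sqrt e}.$$
Taking $e=3\eta$ and using interlacing, we get $\dim S\le C\eta^{3/2}d$ w.h.p. This is uniform over (18), because the matrix is w.h.p. Lipschitz in $\rho$ in operator norm.

A volume bound shows that $B$ contains at most $(C\delta^{-6})^{\dim S}$ lattice points. They can be listed coordinate by coordinate. ∎

### C.3 The value of the best step

Let $\mathcal C_\delta$ be the analogue of $\mathcal C$ on $[q,q']$. For $\Gamma\in\mathcal C_\delta$ put
$$M(t)=1+\int_t^{q'}\xi''\Gamma,\qquad\mathcal L_\rho(\Gamma)=\frac{\rho^2}{M(q)}+\int_q^{q'}\Big(\frac{\alpha\xi'}{M+\xi'\Gamma}-\frac1\Gamma\Big).$$

**Lemma C.4.** *The minimum in Lemma C.3 is at most $\frac12\sup_{\mathcal C_\delta}\mathcal L_\rho+o_P(1)$.*

*Proof.* Fix a small $e>0$. Enlarge $U$ to a space $U'$ of dimension $\lfloor ed\rfloor$, and condition also on $P_{U'}DF(x_0)$. Restrict $y$ to a subspace of $V^\perp\cap\ker(P_{U'}DF(x_0))$ of dimension $(1-e)d-O(1)$. Rescale $y$ to the unit sphere.

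By Lemma C.2, the coordinates of $F(x_0+y)$ in $U'^\perp$ have covariance $\nu_1(s)=\xi(q+\delta s)-\xi(q)$. The coordinates in $U'$ equal $F(x_0)$ plus independent fields with covariance $\nu_1(s)-\nu_1'(0)s$.

The law of $\min\|F\|$ depends on $F(x_0)$ only through its norm, and the minimum is $1$-Lipschitz in $F(x_0)$. We may thus replace $F(x_0)$ by a vector in $U'$ with i.i.d. $\mathsf N(0,\rho^2/e)$ coordinates, at cost $o_P(\sqrt d)$. The same Lipschitz property makes the argument uniform in $\rho$. The second family of equations now has covariance
$$\nu_2(s)=\rho^2/e+\nu_1(s)-\nu_1'(0)s .$$

Apply Proposition 4.1, substitute $t=q+\delta s$, and multiply the variational function by $\delta$. This bounds $2\min f$, up to $o_P(1)$, by
$$\sup_{\Gamma\in\mathcal C_\delta}\Big\{\frac{\rho^2}{M(q)}+e\,\xi(1)+\int_q^{q'}\Big(\frac{(\alpha-e)\xi'}{M+\xi'\Gamma}-\frac{1-e}\Gamma\Big)\Big\}.$$
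Since $M\ge1$, this is at most $(1-e)\sup\mathcal L_\rho+Ce$. Let $e\to0$. ∎

### C.4 The gain over Hessian descent

**Lemma C.5.** *For small $\delta$, $\ \sup_{\mathcal C_\delta}\mathcal L_{r(q)}\le r(q')^2-c\delta^5$.*

*Proof.* Write $Q_t=Q(\cdot\,;\alpha,r(t)\sqrt{\xi''(t)},\xi'(t))$ and $\omega=\Gamma/M$. By (1), $(r^2)'=Q_t(m)$, where $m=m(t)$. Hence
$$\Big(\frac{r^2}M\Big)'=\frac{Q_t(m)+r^2\xi''\omega}M,\qquad\frac{\alpha\xi'}{M+\xi'\Gamma}-\frac1\Gamma=\frac{Q_t(\omega)+r^2\xi''\omega}M .$$
Integrating the difference gives
$$\mathcal G:=r(q')^2-\mathcal L_{r(q)}(\Gamma)=\int_q^{q'}\frac{Q_t(m)-Q_t(\omega)}M\ \ge\ c\int_q^{q'}\frac{(\omega-m)^2}{(1+\omega)M}.\tag{19}$$
The inequality holds because $Q_t''(\omega)\le-2(1-\alpha)/\omega^3$ and $m$ stays in a compact subset of $(0,\infty)$.

Suppose first that $M(q)\ge2$. We have $(\omega-m)^2/(1+\omega)\ge\omega-1-2m$ and $\int\xi''\omega/M=1-1/M(q)\ge\frac12$. So $\mathcal G\ge c-C\delta$, which suffices.

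Now suppose that $M(q)\le2$. Let
$$\hat\Gamma(t)=m(t)\exp\int_t^{q'}\xi''m,\qquad E=\Gamma-\hat\Gamma .$$
The function $\hat\Gamma$ is a multiple of $\Gamma_*$ and satisfies $\hat\Gamma=m\,(1+\int_t^{q'}\xi''\hat\Gamma)$. Therefore $\Gamma-mM=E-m\int_t^{q'}\xi''E$. For small $\delta$, this gives $\|\Gamma-mM\|_1\ge\frac12\|E\|_1$. By (19) and Cauchy–Schwarz,
$$\mathcal G\ge c\int_q^{q'}\frac{(\Gamma-mM)^2}{2+\Gamma}\ge\frac{c\,\|E\|_1^2}{\delta+\|E\|_1}.$$

Since $\Gamma$ is concave, $E''\le-c$ in the sense of distributions. Test this against $\phi=(t-q)^2(q'-t)^2$, for which $\int\phi=\delta^5/30$ and $|\phi''|\le2\delta^2$. We obtain $\|E\|_1\ge c\delta^3$, and thus $\mathcal G\ge c\delta^5$. ∎

### C.5 Proof of Proposition C.1

Suppose Phase II is run. By (18), $\mathcal L_\rho\le\mathcal L_{r(q)}+3\varepsilon$. Lemmas C.3–C.5 then give, w.h.p.,
$$\|F(x_1)\|^2/d\le r(q')^2-c\delta^5+C\delta^6 .$$
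If Phase II is skipped, then $\|F(x_1)\|/\sqrt d\le r(q)/2+o(1)$.

In both cases, for small $\delta$, Phase III starts at least $c\delta^5$ below the curve $r$. The drift in (3) is Lipschitz in $r$ on $[q,1]$, so this gap shrinks by at most a constant factor up to time $1$. The energy bound follows from (F4). Phases I and III have complexity $\chi\,\mathrm{poly}(d)$. ∎

## D Proof of Theorems 1–3 and Corollary 2.1

### D.1 The concave case

Suppose first that $q_{\rm RS}=1$. Use constant functions $\Gamma\equiv L$ in Proposition 4.2. Since
$$\sup_{L>0}\Big\{\frac{\alpha\xi(1)}{1+\xi'(1)L}-\frac1L\Big\}=\Big(\sqrt{\alpha\xi(1)}-\sqrt{\xi'(1)}\Big)_+^2,$$
we get $u_{\rm opt}=u_{\rm alg}$ for all $\alpha$. This case already appears in [MS23r].

**Lemma D.1.** *Let $q_{\rm RS}<1$ and $r(1)\ge0$, and suppose $\Gamma_*$ is concave. If $r(1)>0$, then $u_{\rm opt}=u_{\rm alg}$. If $r(1)=0$, then $u_{\rm opt}>0$ at every $\alpha'\in(\alpha,1)$.*

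*Proof.* A concave function on a bounded interval is bounded above, and $\Gamma_*$ is decreasing by (6). So $\Gamma_*$ has a finite limit at $q_{\rm RS}$. Extend $\Gamma_*$ and $\Lambda_*$ by constants to $[0,q_{\rm RS}]$. Then $\Gamma_*\in\mathcal C$, and by (5),
$$\Lambda_*(t)=r(1)+\xi'(t)\Gamma_*(t)+\int_t^1\xi''\Gamma_*\qquad\text{on }[0,1].$$

We claim that
$$\sqrt p\,r=\frac{\alpha\xi}{\Lambda_*}-\frac t{\Gamma_*}\qquad\text{at }t=q_{\rm RS}.$$
If $q_{\rm RS}=0$, this says $r(0)^2=\alpha\xi_0$. Otherwise the definition of $q_{\rm RS}$ gives $\xi'/t=\xi''+\xi'^2/\xi$. Then $\ell=\sqrt{t/\xi'}$ solves (4), with $r+\xi'\ell=\sqrt{\alpha\xi}$, and the claim follows.

Integrating the last identity in (5) now gives
$$r(1)=\frac{\alpha\xi(0)}{\Lambda_*(0)}+\int_0^1\Big(\frac{\alpha\xi'}{\Lambda_*}-\frac1{\Gamma_*}\Big).\tag{20}$$
Apply Proposition 4.2 at ratio $\alpha'$ to $\Gamma_*/\varrho$, with $\varrho>0$. Writing $\Lambda_\varrho=\Lambda_*+\varrho-r(1)$, we obtain
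$$2\alpha'u_{\rm opt}(\alpha')\ge\varrho\Big[\frac{\alpha'\xi(0)}{\Lambda_\varrho(0)}+\int_0^1\Big(\frac{\alpha'\xi'}{\Lambda_\varrho}-\frac1{\Gamma_*}\Big)\Big].$$
If $r(1)>0$, take $\alpha'=\alpha$ and $\varrho=r(1)$. By (20), the right side is $r(1)^2=2\alpha u_{\rm alg}$. If $r(1)=0$, the bracket tends to $(\alpha'/\alpha-1)\int_0^11/\Gamma_*>0$ as $\varrho\to0$. ∎

### D.2 Proof of the theorems

*Theorem 1.* Section D.1 proves sufficiency. If $q_{\rm RS}<1$ and $\Gamma_*$ is not concave, Proposition C.1 produces points of energy strictly below $u_{\rm alg}$. ∎

*Theorem 2.* By Theorem 1, $q_{\rm RS}<1$, $r(1)>0$, and $\Gamma_*$ is not concave. Apply Proposition C.1 with $\delta=\kappa^{7/5}$ and $\varepsilon=\delta^6$. For $\kappa$ at most some constant $\kappa_1$, the complexity exponent is $C\kappa^{21/20}\log(1/\kappa)\le\kappa$, and the gain is at least $c\delta^5=c\kappa^7$. For larger $\kappa$, use the parameters for $\kappa_1$ and decrease $c$. ∎

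*Theorem 3.* The hypothesis forces $\alpha_{\rm alg}<1$ and $q_{\rm RS}<1$. At $\alpha_0=\alpha_{\rm alg}$ we have $r(1)=0$, and Lemma D.1 shows that $\Gamma_*$ is not concave. For $\alpha$ slightly above $\alpha_0$, Section A.2 gives $r(1)\le C(\alpha-\alpha_0)$.

Choose $\delta$ as in the previous proof. Proposition C.1 then gives energy at most $\varepsilon$ when $0\le\alpha-\alpha_0\le c\kappa^7$. For $\alpha<\alpha_0$, use (F3). ∎

### D.3 Proof of Corollary 2.1

*Part 1.* We may assume $q_{\rm RS}<1$ and $u_{\rm alg}>0$. Put
$$w=\frac{\xi'\Gamma_*}{\Lambda_*}\in(0,1),\qquad k=\frac{3\alpha w^2}{2(1-\alpha w^3)}.$$
As $\xi'''=0$, equation (6) reads $\gamma=k\,\Gamma_*\xi''/\xi'$. We also have
$$\frac{w'}w=\frac{\xi''}{\xi'}\big(1-k(1-w)\big),\qquad\frac{d\log k}{d\log w}=2+2kw .$$
Hence
$$(\log\gamma)'=\frac{\xi''}{\xi'}\big[1+(4w-3)k-2w(1-w)k^2\big].$$
The bracket is concave in $k$ and equals $1$ at $k=0$. At $k=3w^2/(2(1-w^3))$, which exceeds the actual value of $k$, it equals
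$$\frac{(1-w)(2+6w+3w^2+w^3)}{2(1+w+w^2)^2}>0 .$$
So $\gamma$ is increasing and $\Gamma_*$ is concave.

*Part 2.* By (4), $\Gamma_*\ge\ell\ge\sqrt{(1-\alpha)/\xi''}\to\infty$ as $t\downarrow0$. So $\Gamma_*$ is not concave, and Theorem 1 gives the first claim. The second follows from Proposition C.1 at $\alpha_0=\alpha_{\rm alg}$, as in the proof of Theorem 3.

*Part 3.* The function $\xi'(t)/t$ increases for $t>80^{-1/9}$, so $q_{\rm RS}<0.62$. As $\xi_0\to\infty$, we have $r\to\infty$ uniformly. Thus $p\to1$ and $\Gamma_*\to(\xi'')^{-1/2}$ on $[0.62,1]$. This limit is strictly convex near $1$, because
$$3\xi'''(1)^2=1555200>927360=2\xi''(1)\,\xi''''(1).$$
A limit of concave functions is concave, so $\Gamma_*$ is not concave for large $\xi_0$. ∎
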